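# How Many Missing Edges Does It Take? Exact Identification with Multiple Treatments and Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments and outcomes that share a hidden confounder can serve as proxies for one another when some edges of the bipartite graph between them are missing. One missing edge can be enough if a single variable stands in for the whole confounder. We ask what is needed when it takes $d$ variables to determine the confounder. We give a necessary and sufficient condition for identification, for every graph and every joint intervention. Order the treatments by the number of outcomes they miss. All effects are identifiable exactly when the first misses at least $d$ outcomes, the second at least $d-1$, and so on. It does not matter which outcomes are missed, and treatments may be binary or continuous. Thus $d(d+1)/2$ missing edges suffice however large the graph is, whereas proxy methods need $d^2$. We prove that no graph with fewer suffices, even for linear Gaussian models. We also find the exact thresholds for missing edges in arbitrary or unknown positions. In smooth additive noise models, $d$ of the edges can be traded for $d$ signs.

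## 1 Introduction

Under unobserved confounding, causal effects are usually identified by assuming that certain other effects are zero. Each such exclusion needs its own scientific defence, so it is important to know how few are enough.

Wu et al. (2023) studied multiple treatments and multiple outcomes with a shared confounder. They observed that a missing edge between one treatment and one outcome turns this pair into proxies for other effects. In their sepsis example, morphine does not affect the white blood cell count, and this helps to identify the effects of a different drug.

However, their argument requires each of the two variables to be a complete proxy for the confounder. A patient's hidden state may have several dimensions, such as infection, circulation and pain, while each dose or reading reflects only one combination of them. With $d$ dimensions, the direct extension uses $d$ treatments and $d$ outcomes as proxies, and all $d^2$ edges between them must be missing. This raises a question: *which missing edges, and how many, does a $d$-dimensional confounder really require?*

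The answer comes from reusing treatments. Once the dependence of a treatment on the confounder has been recovered, its propensity acts as an extra outcome that no treatment affects. The next treatment therefore needs one missing edge fewer. After $d$ rounds, no further missing edges are needed. We show that this recursion finds every identifiable effect.

**Contributions.**

1. We give a complete graphical criterion for the effect of any set of treatments on any outcome (Theorem 4.3).
2. We determine how many missing edges are needed when their positions are well chosen, arbitrary, or unknown. Assuming linearity and normality lowers none of the three numbers (Theorem 4.4).
3. In smooth additive noise models, we show that $d(d-1)/2$ missing edges leave at most $2^d$ candidates for all effects together, and that fewer can leave a continuum (Theorem 4.7).

## 2 Related works

**Multiple treatments and outcomes.** Shared confounding among treatments (Wang & Blei, 2019) does not by itself identify effects (D'Amour, 2019). Identification has been obtained from null treatments (Wang & Blei, 2021; Miao et al., 2022), from parallel outcomes (Zhou et al., 2020), and from missing edges between the two (Wu et al., 2023). Miao (2025) allows unknown positions by bounding the number of edges at each treatment and outcome. These are sufficient conditions. Ours are necessary and sufficient, and they track the dimension of the confounder.

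**Linear factor models.** Kang et al. (2023) show that the confounding bias is determined up to an orthogonal matrix, which negative controls constrain. Our Gaussian lower bounds start from this description. Wu & Franks (2025) identify all effects when $d$ outcomes each miss at least $d$ treatments, which again takes $d^2$ missing edges.

The count $d(d-1)/2$ and triangular restrictions are classical for fixing a rotation (Anderson & Rubin, 1956; Rubio-Ramírez et al., 2010), and Bacchiocchi & Kitagawa (2020) bound the number of isolated solutions. Reusing an identified equation for the next one is also an established idea in linear models (Hausman & Taylor, 1983; Barber et al., 2022). Our recursion needs no linearity. Our lower bound of $d(d+1)/2$ exceeds what counting parameters gives.

**Proxies and latent variables.** Proximal identification uses two complete proxies and a bridge function (Miao et al., 2018). Deaner (2023) and Guo et al. (2026) apply three-view decompositions (Kruskal, 1977; Hu & Schennach, 2008) within each treatment level. They then align the latent labels with a proxy that the treatment does not affect. The first round of our recursion is this alignment. Our Lemma 4.1 adapts the three-view argument and the deconvolution argument of Gassiat et al. (2022).

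## 3 Multiple treatments and outcomes with a multidimensional confounder

**Problem setup & notations.** We observe real-valued treatments $\mathbf A=(A_1,\dots,A_I)$ and outcomes $\mathbf Y=(Y_1,\dots,Y_J)$. The confounder $U$ takes values in an unspecified standard Borel space. Observed covariates can be conditioned on throughout. We write $[k]=\{1,\dots,k\}$.

A bipartite graph specifies the parents $\mathrm{pa}(j)\subseteq[I]$ of each outcome. An edge permits an effect without forcing one. We say that $A_i$ *misses* $Y_j$ if $i\notin\mathrm{pa}(j)$. Let $N_i$ be the set of outcomes that $A_i$ misses, and let $n_i=|N_i|$.

**Assumption 3.1 (Shared confounding and positivity).** Given $U=u$, the treatments are independent, with laws $v_i(u)$. Each $v_i(u)$ has the same null sets as the marginal law of $A_i$. Given $(\mathbf A,U)=(\mathbf a,u)$, the outcomes are independent, with laws $m_j(\mathbf a,u)$ that depend on $\mathbf a$ only through $\mathbf a_{\mathrm{pa}(j)}$.

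This is the structural model of Wu et al. (2023). For $S\subseteq[I]$, our target is

$$\mathbb P(Y_j\in\cdot\mid \mathrm{do}(\mathbf a_S))=\mathbb E\,[\,m_j(\mathbf a_S,\mathbf A_{-S},U)\,]. \tag{1}$$

It is *identifiable* in a class of models if any two members with the same law of $(\mathbf A,\mathbf Y)$ agree on (1) for almost every $\mathbf a_S$.

We call the random laws $V_i=v_i(U)$ and $M_j=m_j(\mathbf A,U)$ the *signals* of the variables. For a binary treatment, the signal is its latent propensity score. Under additive noise, it is equivalent to the conditional mean.

**Assumption 3.2 (Confounding of order $d$).** For every $\mathbf a$, any $d$ of the $I+J$ maps $v_i(\cdot)$ and $m_j(\mathbf a,\cdot)$ are jointly injective.

The typical case is $U\in\mathbb R^d$, with each variable responding to its own scalar index of $U$. The indices may be nonlinear, and those of the outcomes may interact with the treatments. Variables can be complete for $U$ only if their signals determine $U$ almost surely, so single-variable proxies correspond to $d=1$. We do not assume that the treatments are complete.

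We also need to separate the outcome signals from noise. We fix either one of the following conditions.

**Assumption 3.3 (Outcome model).**

**(a) Additive noise.** We have $J\ge 2d+1$ and $Y_j=g_j(\mathbf A_{\mathrm{pa}(j)},U)+\eta_j$. The $\eta_j$ are centered and independent of each other and of $(\mathbf A,U)$. Given $\mathbf A=\mathbf a$, the vector $g(\mathbf a,U)$ is sub-Gaussian. The functions and the noise laws are unknown.

**(b) Completeness and bridge functions.** The outcomes are split into three known blocks $\mathbf Y^1,\mathbf Y^2,\mathbf Y^3$, each of size at least $d$. Conditionally on almost every $\mathbf A=\mathbf a$:

- For each block and each square-integrable $\phi$, $\mathbb E[\phi(U)\mid \mathbf a,\mathbf Y^r]=0$ implies $\phi(U)=0$.
- For a dense set of $f\in L^2(\mathbf Y^1)$, some $h\in L^2(\mathbf Y^2)$ solves $\mathbb E[f(\mathbf Y^1)-h(\mathbf Y^2)\mid \mathbf a,\mathbf Y^3]=0$.

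The *general class* consists of all models that satisfy Assumptions 3.1–3.3. The *linear Gaussian class* consists of the models

$$\mathbf A=\Lambda U+\varepsilon,\qquad \mathbf Y=B\mathbf A+\Gamma U+\eta. \tag{2}$$

Here $U\in\mathbb R^d$ and the scalar noises are independent, centered, nondegenerate Gaussians. We require $B_{ji}=0$ on missing edges, and that any $d$ of the rows $\lambda_i$ of $\Lambda$ and $\gamma_j$ of $\Gamma$ are linearly independent. This is a subclass of the general class under either (a) or (b); see Appendix A.

## 4 Identifiability

### 4.1 A complete criterion

We first remove the outcome noise.

**Lemma 4.1.** In the general class, the law of $(\mathbf A,\mathbf M)$ is identifiable.

The lemma describes the latent states within each treatment level. It does not say which states at different levels correspond to one another. Missing edges supply this information, one treatment at a time.

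**Lemma 4.2.** Let $P\subseteq[I]$ and $i\notin P$. If $n_i+|P|\ge d$, then

$$V_i=\mathbb P\big(A_i\in\cdot\mid \mathbf A_{-i},\ \mathbf M_{N_i},\ \mathbf V_P\big)\quad\text{a.s.} \tag{3}$$

In (3), each recovered propensity takes the place of one missing edge. Number the treatments so that $n_1\ge n_2\ge\dots\ge n_I$, and define

$$\kappa=\max\{k\in\{0,\dots,I\}:\ n_l\ge d+1-l\ \text{ for all } l\le k\}.$$

We call $A_1,\dots,A_\kappa$ the *resolved* treatments. This set does not depend on how ties are broken. If $\kappa\ge d$, every treatment is resolved.

**Theorem 4.3.** In the general class, (1) is identifiable if and only if every treatment in $S\cap\mathrm{pa}(j)$ is resolved. Otherwise, even $\mathbb E[Y_j\mid\mathrm{do}(\mathbf a_S)]$ is not identifiable.

Whether a treatment is resolved depends only on the counts $n_i$. For necessity, we construct two observationally equivalent models whose confounders are the two endpoints of a random edge in an infinite tree. This one pair disagrees on every effect that fails the criterion.

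### 4.2 The number of missing edges

One might expect a parametric model to need fewer exclusions. The next theorem shows that linearity and normality save none.

**Theorem 4.4.** Let $I\ge d$, and put $t=(d-1)\max(I,J)$. The following hold in the general class, in the linear Gaussian class, and hence in every class between them.

1. **Best positions.** The least number of missing edges in a graph for which all effects are identifiable is $d(d+1)/2$.
2. **Arbitrary positions.** All effects are identifiable in every graph with more than $t$ missing edges. This fails for some graph with exactly $t$.
3. **Unknown positions.** Suppose we know only that at least $s$ edges are missing. Then all effects are identifiable if and only if $2s>IJ+t$.

The number $d(d+1)/2$ arises in two ways. It is the sum $d+(d-1)+\dots+1$ used by the recursion, and it is the dimension of the space of symmetric $d\times d$ matrices. With fewer missing edges, some nonzero symmetric form vanishes on the loadings of every missing pair. Since the graph is bipartite, we can transform the treatment loadings alone to make this form positive semidefinite. It then defines a reflection of the confounder that preserves the data and changes the effects.

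**Remark 4.5.** Suppose that neither $A_i$ nor $Y_j$ touches a missing edge. An outcome-inducing proxy for this pair cannot be affected by $A_i$, so it must consist of treatments. A treatment-inducing proxy cannot affect $Y_j$, so it must consist of outcomes. All edges between the two proxies must be missing, and in model (2) each proxy needs $d$ members to be complete. Proxies therefore require $d^2$ missing edges. For $d\ge2$, the optimal graphs in part 1 identify this effect although they contain no admissible pair of proxies for it.

### 4.3 Trading edges for signs

With more structure, the last missing edge in each round is needed only to choose a direction.

**Assumption 4.6 (Smooth additive model).** Assumption 3.3(a) holds, $I\ge 2d+1$, and $A_i=f_i(U)+\varepsilon_i$. Moreover:

- The vector $f(U)$ is sub-Gaussian. The $\varepsilon_i$ are centered and independent of each other and of $U$. They have positive densities and nonvanishing characteristic functions.
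- $U$ lies in a connected open subset of $\mathbb R^d$. The functions $f_i,g_j$ are $C^1$, and any $d$ of their gradients in $u$ are everywhere linearly independent.
- For fixed $\mathbf a$, the joint level sets of any $d-1$ of these functions are connected.

Suppose that $n_l\ge d-l$ for $l\in[d]$. Fix $D_l\subseteq N_l$ of size $d-l$ and an outcome $j_l\notin D_l$. Put $w_l=(f_1,\dots,f_{l-1},g_{D_l})$ and

$$\sigma_l=\operatorname{sign}\big[\det\nabla_u(w_l,f_l)\cdot\det\nabla_u(w_l,g_{j_l})\big].$$

This sign is constant in $(\mathbf a,u)$ by connectedness. It records whether the confounder moves $A_l$ and $Y_{j_l}$ in the same direction when $w_l$ is held fixed.

**Theorem 4.7.** Under Assumption 4.6, suppose that $n_l\ge d-l$ for $l\in[d]$. Then the observed law and $(\sigma_1,\dots,\sigma_d)$ determine all effects. Hence $d(d-1)/2$ missing edges suffice to leave at most $2^d$ candidates for the whole collection of effects.

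Conversely, every graph with fewer than $d(d-1)/2$ missing edges admits a continuum of linear Gaussian models with the same observed law and distinct effects. These models can be chosen to share the signs of all $d\times d$ determinants of their loadings.

For $d=1$, no edge needs to be missing. Knowing the direction of confounding for one pair identifies every effect.

## 5 Estimation

In the linear Gaussian class, the recursion gives an explicit estimator. Suppose that $\kappa\ge d$. Write $\mathbf G=\mathbf Y-\eta$, $F_i=\lambda_i\cdot U$ and $\Sigma=\operatorname{Cov}(\mathbf Y\mid\mathbf A)$.

1. For each $j$, take disjoint sets $K,L\subseteq[J]\setminus\{j\}$ of size $d$. Since $\Sigma=\Gamma\operatorname{Cov}(U\mid\mathbf A)\Gamma^\top+\operatorname{Cov}(\eta)$, we have $\operatorname{Var}(\eta_j)=\Sigma_{jj}-\Sigma_{jK}\Sigma_{LK}^{-1}\Sigma_{Lj}$. This gives the covariance matrix of $(\mathbf A,\mathbf G)$.
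2. For $l=1,\dots,d$, project $A_l$ linearly on $\mathbf A_{-l}$, on $F_1,\dots,F_{l-1}$, and on $d+1-l$ coordinates of $\mathbf G_{N_l}$. As in (3), the projection equals $F_l$.
3. Project $G_j$ on $(\mathbf A,F_1,\dots,F_d)$. The coefficients of $\mathbf A$ form row $j$ of $B$.

Each vector of regressors is an invertible linear image of $(\mathbf A_{-l},U)$ or $(\mathbf A,U)$, so every Gram matrix is nonsingular. Thus $B$ is a rational function of the covariance matrix of $(\mathbf A,\mathbf Y)$, and this function is smooth at every model in the class. By the delta method, substituting the sample covariance gives a root-$n$ consistent and asymptotically normal estimator.

## 6 Examples

We take $d=2$.

**Three missing edges that identify everything.** Let $A_1$ miss $Y_1$ and $Y_2$, and let $A_2$ miss $Y_3$. Then every treatment is resolved. This remains true however many fully connected treatments and outcomes are added.

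**A treatment with no effects.** Let $A_1$ miss all $J$ outcomes, with no other edge missing. Then $\kappa=1$, and no effect of another treatment is identifiable.

**Many missing edges that identify nothing.** Let $A_i$ miss only $Y_i$ for $i\le k$, with no other edge missing. Then $\kappa=0$ for every $k$. Gaussian counterexamples follow from Lemma B.1 with

$$x_i=(1,i),\qquad y_j=(-j,1)\ \ (j\le k),\qquad y_j=(-j-\tfrac12,1)\ \ (j>k).$$

Here $y_j\cdot x_i=0$ exactly on the missing edges, so the two models disagree on every remaining edge. The sepsis graph reported by Wu et al. (2023) has this form with $k=2$. Its exclusions would not guarantee identification of any remaining effect under a two-dimensional confounder.

## 7 Conclusions and Discussions

Missing edges help one another, because each resolved treatment lowers the requirement for every other treatment by one. This rule is complete for the general class. The edge counts it gives are optimal even for linear Gaussian models.

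**Limitations and future work.** The necessity in Theorem 4.3 concerns the general class, and its counterexample has a countable confounder. Smaller classes can identify further effects, for example through complete null treatments (Wang & Blei, 2021). We have not found a graph-by-graph criterion for those classes. Our thresholds guarantee identification for every model in a class, and fewer edges may suffice for generic models. Finally, we take $d$ as known and give no convergence rates outside the linear case.

# Appendix

## A Preliminaries

A tilde marks a second model with the same observed law. We use three standard facts:

- Probability laws on $\mathbb R$ form a standard Borel space.
- An injective Borel map between standard Borel spaces has a Borel inverse on its image.
- Radon–Nikodym derivatives $(dv/d\nu)(a)$ can be chosen jointly measurable in $(a,v)$.

**The linear Gaussian class.** Assumptions 3.1, 3.2 and 3.3(a) are immediate for (2). For (b), each block has a loading matrix $\Gamma_r$ of rank $d$, and

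$$\mathbb E[e^{\mathrm i\theta\cdot\mathbf Y^r}\mid\mathbf a,U]=c_r(\theta,\mathbf a)\,e^{\mathrm i(\Gamma_r^\top\theta)\cdot U},\qquad c_r(\theta,\mathbf a)\ne0.$$

Uniqueness of Fourier transforms gives completeness. Solving $\Gamma_2^\top\theta'=\Gamma_1^\top\theta$ gives a bridge for every trigonometric polynomial, and these are dense in $L^2$.

The next lemma follows the argument of Gassiat et al. (2022). Its last step is added to allow Gaussian tails.

**Lemma A.1.** Let $X=\xi+\varepsilon\in\mathbb R^p$ with $p\ge2d+1$. Suppose that $\xi,\varepsilon_1,\dots,\varepsilon_p$ are independent, $\mathbb E\varepsilon=0$, and $\xi$ is sub-Gaussian. Suppose also that any $d$ coordinates of $\xi$ determine $\xi$. Among such representations, the law of $X$ determines the laws of $\xi$ and $\varepsilon$.

*Proof.* Let $\Phi(z)=\mathbb Ee^{z\cdot\xi}$ and $\Phi_i(z_i)=\mathbb Ee^{z_i\xi_i}$. These are entire functions of order at most two. For imaginary $z$ near zero,

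$$\frac{\Phi(z)}{\prod_i\Phi_i(z_i)}=\frac{\mathbb Ee^{z\cdot X}}{\prod_i\mathbb Ee^{z_iX_i}}.$$

By analytic continuation, $\Phi(z)=\tilde\Phi(z)\prod_i r_i(z_i)$ as meromorphic functions, where $r_i=\Phi_i/\tilde\Phi_i$.

Suppose that $r_i(\zeta)=0$. With $z_i=\zeta$, we get $\Phi(z)=0$ for $z_{-i}$ near zero, and hence for all $z_{-i}$. Therefore $\mathbb E[e^{\zeta\xi_i}\mid\xi_{-i}]=0$. This is impossible, since $\xi_i$ is a function of $\xi_{-i}$. By symmetry, $r_i$ has no poles either.

By Hadamard's factorization theorem, $r_i$ is the exponential of a polynomial of degree at most two. Since $\mathbb E\xi_i=\mathbb E\tilde\xi_i$, we obtain $r_i(z)=e^{c_iz^2/2}$ with $c_i=\operatorname{Var}\xi_i-\operatorname{Var}\tilde\xi_i$. Thus

$$\xi+Z^-\ \overset{\mathrm{law}}{=}\ \tilde\xi+Z^+,$$

where the added noises are independent and $Z_i^\pm\sim N(0,\max(\pm c_i,0))$.

Suppose that $c_i>0$ and that $d$ other indices have $c_k\ge0$. On the left, coordinate $i$ is a function of those $d$ coordinates. On the right, it has a conditional density given them, which is a contradiction.

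So if some $c_i$ is positive, at most $d$ of the $c_k$ are nonnegative. Some $c_k$ is then negative, and by symmetry at most $d$ are nonpositive. This contradicts $p\ge2d+1$. The same argument excludes a negative $c_i$, so $\Phi=\tilde\Phi$. Finally, the zeros of $\Phi_i$ are isolated, so division and continuity determine the characteristic function of $\varepsilon_i$. ∎

## B Identification

### B.1 Proof of Lemma 4.1

It suffices to identify the law of $\mathbf M$ given $\mathbf A=\mathbf a$, for almost every $\mathbf a$. Under (a), apply Lemma A.1 with $\xi=g(\mathbf a,U)$. Any $d$ of its coordinates determine $U$ by Assumption 3.2.

Under (b), condition on $\mathbf A=\mathbf a$ throughout. Define $K_r:L^2(\mathbf Y^r)\to L^2(U)$ by $K_rf=\mathbb E[f(\mathbf Y^r)\mid U]$. Completeness says that $K_r^*$ is injective, so $K_r$ has dense range.

If $h$ is a bridge for $f$, then $K_3^*(K_1f-K_2h)=0$, and so $K_1f=K_2h$. Consequently, for every $g\in L^2(\mathbf Y^1)$,

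$$\langle K_1f,K_1g\rangle=\mathbb E[h(\mathbf Y^2)g(\mathbf Y^1)].$$

The bridge equation involves only the observed law, so the same identity holds in the second model. By density, $\langle K_1f,K_1g\rangle=\langle\tilde K_1f,\tilde K_1g\rangle$ for all $f,g$. Hence there is a unitary map $T$ with $TK_1=\tilde K_1$. In particular, $T1=1$. For $r=2,3$, the inner products $\langle K_rh,K_1g\rangle$ are observed moments, so $TK_r=\tilde K_r$ as well.

Let $f,g,h$ be functions of three distinct blocks $r,r',r''$, with $f$ bounded. Then

$$\langle K_rf\cdot K_{r'}g,\ K_{r''}h\rangle=\mathbb E[fgh]=\langle\tilde K_rf\cdot\tilde K_{r'}g,\ \tilde K_{r''}h\rangle .$$

Since the ranges are dense, $T(K_rf\cdot x)=\tilde K_rf\cdot Tx$ for all $x\in L^2(U)$. Iterating from $x=1$ shows that all mixed moments of the bounded variables $K_rf$ agree in the two models. Their joint laws therefore agree. For $f=\mathbf 1\{Y_j\in C\}$, we have $K_rf=M_j(C)$, which proves the claim. ∎

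### B.2 Proof of Lemma 4.2

The signals $\mathbf M_{N_i}$ and $\mathbf V_P$ are functions of $(\mathbf A_{-i},U)$, and there are at least $d$ of them. By Assumption 3.2, the map

$$(\mathbf a_{-i},u)\mapsto\big(\mathbf a_{-i},\ m_{N_i}(\mathbf a_{-i},u),\ v_P(u)\big)$$

is injective. The conditioning variables in (3) therefore generate the same $\sigma$-field as $(\mathbf A_{-i},U)$. Since $A_i\perp\mathbf A_{-i}\mid U$, the conditional law in (3) is $v_i(U)$. ∎

### B.3 Proof of Theorem 4.3

**Sufficiency.** Start from Lemma 4.1, and apply Lemma 4.2 with $P=[i-1]$ for $i=1,\dots,\kappa$. Each step expresses $V_i$ as a conditional law computed from an already identified joint law. Thus the law of $(\mathbf A,\mathbf M,\mathbf V_{[\kappa]})$ is identifiable.

Removing non-parents of $Y_j$ from $S$ does not change (1), so assume $S\subseteq[\kappa]$. Let $\nu_i$ be the marginal law of $A_i$. For bounded $\phi$ and Borel $C$, Assumption 3.1 gives

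$$\mathbb E\left[\frac{\phi(\mathbf A_S)\,M_j(C)}{\prod_{i\in S}(dV_i/d\nu_i)(A_i)}\right]=\int\phi(\mathbf a_S)\,\mathbb P(Y_j\in C\mid\mathrm{do}(\mathbf a_S))\prod_{i\in S}\nu_i(da_i).$$

The left side is identifiable, so (1) is identifiable.

**Necessity.** Let $Q=[I]\setminus[\kappa]$ be nonempty. By the definition of $\kappa$,

$$n_i<d-\kappa\qquad\text{for all } i\in Q. \tag{4}$$

In both models below, the resolved treatments are fair coins, independent of each other and of everything else.

*Step 1: a weighted tree.* Take the infinite tree in which every vertex meets exactly one edge with each label $b\in\{0,1\}^Q$. Write $e(x,b)$ for the edge at $x$ with label $b$. Fix a root, and call the edges at it *root edges*.

Give each vertex $x$ a product law $\pi_x$ on $\{0,1\}^Q$. At the root, use the uniform law. At any other vertex, let $b$ be the label of the edge to its parent. Let coordinate $i$ differ from $b_i$ with a probability in $\big(\frac1{22|Q|},\frac1{11|Q|}\big)$, so that $\pi_x(b)\ge10/11$. The tree is countable, so we can choose these probabilities to make the $i$th marginals of all vertices distinct, for each $i$.

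Give the root edge with label $b$ the weight $2^{-|Q|}$. Proceed outwards. If the parent edge of $x$ has label $b$ and weight $w$, give $e(x,b')$ the weight $w\,\pi_x(b')/\pi_x(b)$.

At every vertex $x$, the weights of the incident edges are now proportional to $\pi_x$. The edges to the children of a non-root vertex together weigh at most one tenth of its parent edge. The total weight is therefore at most $10/9$.

*Step 2: two confounders.* Draw an edge $E$ with probability proportional to its weight. It is a root edge with probability at least $0.9$. Let $\mathbf A_Q$ be its label, let $U$ be its endpoint of even depth, and let $\tilde U$ be its endpoint of odd depth.

Given that either endpoint equals $x$, the label has law $\pi_x$. Thus the treatments are independent given $U$, and also given $\tilde U$. All propensities are bounded away from zero and one.

*Step 3: the outcomes.* Call two edges *$j$-equivalent* if all labels on the path joining them, including their own, agree on $Q\cap\mathrm{pa}(j)$. The equivalence classes are subtrees. Assign distinct numbers to these classes. Use numbers in $[0,0.1]$ for classes that contain a root edge, and numbers in $[1,2]$ for the others. Let $y_j(e)$ be the number assigned to the class of $e$.

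For any vertex $x$, define

$$g_j(\mathbf a,x)=y_j\big(e(x,\mathbf a_Q)\big).$$

This depends on $\mathbf a$ only through $\mathbf a_{Q\cap\mathrm{pa}(j)}$. Setting

$$Y_j=y_j(E)=g_j(\mathbf A,U)=g_j(\mathbf A,\tilde U)$$

gives two models for the graph with the same observed law.

*Step 4: the assumptions.* Each $v_i$ with $i\in Q$ is injective on its own. A set of $d$ signals that contains none of these contains the signals of a set $C$ of at least $d-\kappa$ outcomes. By (4), every $i\in Q$ is a parent of some outcome in $C$.

Suppose that $x\ne x'$ have depths of the same parity, and that $g_C(\mathbf a,x)=g_C(\mathbf a,x')$. The edges $e(x,\mathbf a_Q)$ and $e(x',\mathbf a_Q)$ are distinct, and they are $j$-equivalent for all $j\in C$. All labels on the path joining them therefore agree on the whole of $Q$. This is impossible, because adjacent edges have different labels. Assumption 3.2 follows for both models.

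Assumption 3.3(a) holds with bounded signals and zero noise. Under (b), each block determines the confounder given $\mathbf A$. Each block is therefore complete, and every function of $\mathbf Y^1$ equals a function of $\mathbf Y^2$.

*Step 5: the effects.* Let $i\in S\cap\mathrm{pa}(j)\cap Q$, and set $\mathbf a_S=\mathbf 1$. In the first model, $U$ is the root with probability at least $0.9$. In that event, $Y_j\le0.1$ under every intervention. Hence

$$\mathbb E[Y_j\mid\mathrm{do}(\mathbf a_S)]\le0.1+2(0.1)=0.3.$$

In the second model, with probability at least $0.45$, the edge $E$ is a root edge whose label has $b_i=0$. The intervention then selects an edge at $\tilde U$ with $b_i=1$. The path from this edge to any root edge includes $E$, and $i\in\mathrm{pa}(j)$. Its class therefore contains no root edge, so $Y_j\ge1$. Hence

$$\tilde{\mathbb E}[Y_j\mid\mathrm{do}(\mathbf a_S)]\ge0.45 .$$

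The two effects differ. ∎

The construction also covers continuous treatments. Add an independent uniform variable on $[0,1)$ to each treatment, and let the outcomes depend on the integer parts.

### B.4 Proof of Theorem 4.4

We prove the positive statements in the general class and the negative statements in the linear Gaussian class.

In (2), take unit noise variances, $\|\Lambda\|<1$, and $U\sim N(0,(\mathrm{Id}-\Lambda^\top\Lambda)^{-1})$. The joint density of $(U,\mathbf A)$ is proportional to $\exp(-|u|^2/2+\mathbf a^\top\Lambda u-|\mathbf a|^2/2)$. Hence $U\mid\mathbf A\sim N(\Lambda^\top\mathbf A,\mathrm{Id})$, and

$$\mathbf Y\mid\mathbf A\sim N\big((B+\Gamma\Lambda^\top)\mathbf A,\ \Gamma\Gamma^\top+\mathrm{Id}\big).$$

For any orthogonal $R$, the observed law is therefore unchanged by the substitution

$$\tilde\Gamma=\Gamma R,\qquad\tilde B=B+\Gamma(\mathrm{Id}-R)\Lambda^\top. \tag{5}$$

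Since $\mathbb E[Y_j\mid\mathrm{do}(a_i)]=B_{ji}a_i$, some effect changes whenever $\tilde B\ne B$.

**Lemma B.1.** Let $I,J\ge d\ge r\ge1$. Suppose that any $d$ of the vectors $x_1,\dots,x_I,y_1,\dots,y_J\in\mathbb R^r$ span $\mathbb R^r$. Then there is $c>0$ such that, for every $B$, two observationally equivalent linear Gaussian models satisfying Assumption 3.2 have effect matrices $B$ and $B+\Delta$, where

$$\Delta_{ji}=c\,y_j\cdot x_i.$$

Moreover, $\Delta\neq0$.

*Proof.* Put $\lambda_i=\delta(x_i,\alpha_i)$ and $\gamma_j=(y_j,\beta_j)$, with $\alpha_i,\beta_j\in\mathbb R^{d-r}$ and $\delta>0$. Let $R=\operatorname{diag}(-\mathrm{Id}_r,\mathrm{Id}_{d-r})$.

Consider any $d$ rows of $(\Lambda,\Gamma)$ or of $(\Lambda,\Gamma R)$. Their first $r$ columns have rank $r$, so their determinant is a nonzero polynomial in $(\alpha,\beta)$. Choose $(\alpha,\beta)$ so that none of these finitely many polynomials vanishes. Then choose $\delta$ so small that $\|\Lambda\|<1$.

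Equation (5) gives the claim with $c=2\delta$. Both the $x_i$ and the $y_j$ span $\mathbb R^r$, so $\Delta\ne0$. ∎

**Part 1.** By Theorem 4.3, any graph with $n_l=d+1-l$ for $l\in[d]$, and no other missing edges, identifies all effects. It has $d(d+1)/2$ missing edges.

Now take any graph with fewer. Choose vectors $p_i,q_j\in\mathbb R^d$, any $d$ of which are linearly independent. By counting dimensions, there is a symmetric matrix $X\neq0$ with

$$q_j^\top Xp_i=0\qquad\text{for every missing edge }(i,j).$$

Write $X=P^\top DP$, where $P$ is $r\times d$ of rank $r\ge1$ and $D$ is diagonal with entries $\pm1$. For a symmetric $r\times r$ matrix $H$, consider the family

$$HDPp_i\quad(i\in[I]),\qquad Pq_j\quad(j\in[J]). \tag{6}$$

For each subfamily $z_1,\dots,z_d$, form $\det\sum_kz_kz_k^\top$. Let $\Pi(H)$ be the product of all these determinants. It is a polynomial in $H$, and it is nonzero exactly when any $d$ vectors in (6) span $\mathbb R^r$.

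At $H=D$, the family (6) is the image of the $p_i,q_j$ under the surjection $P$, so $\Pi(D)\ne0$. The positive definite matrices form a nonempty open subset of the symmetric matrices. Hence $\Pi(H)\ne0$ for some positive definite $H$. For this $H$, set

$$x_i=H^{1/2}DPp_i,\qquad y_j=H^{-1/2}Pq_j .$$

These vectors are the images of (6) under $H^{-1/2}$, so any $d$ of them span $\mathbb R^r$. Also, $y_j\cdot x_i=q_j^\top Xp_i$ vanishes on every missing edge. Lemma B.1 now gives two equivalent models for the graph with different effects.

**Part 2.** If some effect is not identifiable, then $\kappa<I$. By (4), $\kappa\le d-1$ and

$$\sum_in_i\le\kappa J+I(d-1-\kappa)\le t .$$

For the converse, select $d-1$ treatments if $J\ge I$, and $d-1$ outcomes otherwise. Let $\mathcal N_0$ be the set of all $t$ edges at the selected vertices. Apply Lemma B.1 with $r=1$, assigning $0$ to the selected vertices and $1$ to the others. The resulting $\Delta$ is nonzero and vanishes on $\mathcal N_0$. So the graph that lacks exactly these edges does not identify all effects.

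**Part 3.** Suppose that $2s>IJ+t$. Any two sets of at least $s$ missing edges share more than $t$ edges. Two competing models are therefore both models for the graph that lacks just the shared edges, and part 2 applies.

Suppose instead that $2s\le IJ+t$. Take $\mathcal N_0$ and $\Delta$ from part 2. The other $IJ-t$ pairs contain disjoint sets $\mathcal N_1,\mathcal N_2$, each of size $\max(s-t,0)$. Let $B=-\Delta$ on $\mathcal N_2$ and $B=0$ elsewhere. Then $B$ vanishes on $\mathcal N_0\cup\mathcal N_1$, and $B+\Delta$ vanishes on $\mathcal N_0\cup\mathcal N_2$. The two equivalent models each have at least $s$ missing edges, and their effects differ. ∎

### B.5 Proof of Theorem 4.7

A joint level set of $d-1$ of the functions is a connected one-dimensional manifold. Any further function has a nonvanishing derivative along it. The level set is therefore an arc, and that function is strictly monotone on it. In particular, Assumption 3.2 holds.

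Put $F_i=f_i(U)$ and $G_j=g_j(\mathbf A,U)$. Lemma A.1, applied to $\mathbf A$, identifies the laws of the $\varepsilon_i$. Applied to $\mathbf Y$ given $\mathbf A$, it identifies the laws of the $\eta_j$ and of $(\mathbf A,\mathbf G)$. We may thus use $F_i$ and $G_j$ in place of the signals.

Fix the signs. We show by induction that the law of $(\mathbf A,\mathbf G,\mathbf F_{[l]})$ is determined for each $l\le d$. Assume this for $l-1$, and let $W=(\mathbf F_{[l-1]},\mathbf G_{D_l})$.

The vector $W$ is a function of $(\mathbf A_{-l},U)$, so $\varepsilon_l$ is independent of $(\mathbf A_{-l},W,F_l)$. Dividing the characteristic function of $(\mathbf A_{-l},W,A_l)$ by that of $\varepsilon_l$ gives the law of $(\mathbf A_{-l},W,F_l)$. Since $A_l=F_l+\varepsilon_l$, this gives the law of $(\mathbf A,W,F_l)$.

We now know the conditional laws of $F_l$ and of $\sigma_lG_{j_l}$ given $(\mathbf A,W)$. Under this conditioning, $U$ lies on a level arc of $w_l$. Along the arc, the derivatives of $f_l$ and $g_{j_l}$ have the same ratio as the two determinants that define $\sigma_l$. Hence $F_l$ is a strictly increasing function of $\sigma_lG_{j_l}$. Their conditional joint distribution function is therefore the minimum of the two marginal distribution functions.

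This determines the law of $(\mathbf A,W,G_{j_l},F_l)$. In each model, $F_l$ is a measurable function of $(\mathbf A,W,G_{j_l})$, so it is almost surely the same function in both. This completes the induction.

Lemma 4.2 with $P=[d]$ now recovers every remaining $V_i$. The weighting formula in Appendix B.3 then gives all effects.

For the converse, fix admissible $\Lambda,\Gamma$ with $\|\Lambda\|<1$. Take a neighbourhood of the identity in $O(d)$ on which all $d\times d$ determinants of rows of $(\Lambda,\Gamma R)$ keep their signs. On it, consider the map

$$R\mapsto(\gamma_j^\top R\lambda_i)_{(i,j)\text{ missing}}.$$

Its target has dimension less than $\dim O(d)=d(d-1)/2$. Let $R_0$ be a point where its rank is maximal. By the constant rank theorem, the fibre through $R_0$ contains a curve.

For $R$ on this curve, use the outcome loadings $\Gamma R$ and the effect matrix $B_R=\Gamma(R_0-R)\Lambda^\top$. Each $B_R$ vanishes on the missing edges. By (5), all these models have the same observed law. The matrices $B_R$ are distinct, because $\Gamma$ and $\Lambda$ have rank $d$. ∎
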